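# On the Q-property of copositive and cone-preserving matrices in linear complementarity problems over the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malik and Mohan proved that the $\mathbf Q$ and $\mathbf R_0$ properties coincide for a quadratic representation on the second-order cone $\Lambda^n_+$, and asked what happens for other matrices that leave the cone invariant. For $n\geqslant3$ we give a necessary and sufficient condition for the $\mathbf Q$-property of every matrix $M$ with $\langle x,Mx\rangle\geqslant0$ on the boundary of $\Lambda^n_+$. This class contains all cone-preserving and all copositive matrices. Neither symmetry nor the $\mathbf R_0$-property is assumed. The condition involves the real eigenvalues, eigenvectors and Jordan chains of $\operatorname{diag}(1,-1,\ldots,-1)M$, and for rational matrices of this class it can be tested in polynomial time. We deduce that, on a product of second-order cones, a cone-preserving matrix has the $\mathbf R_0$-property exactly when it and its transpose both have the $\mathbf Q$-property. This equivalence holds on no other symmetric cone. On products of second-order cones, deciding the $\mathbf Q$-property of a cone-preserving matrix alone is coNP-hard.

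*AMS classification:* 90C33; 15B48

*Keywords:* Second-order cone; Copositive matrix; Cross-positive matrix; $\mathbf R_0$-property; $\mathbf Q$-property

## 1. Introduction

Let $\Lambda^n_+=\{(x_0,\bar x)\in R\times R^{n-1}:\|\bar x\|\leqslant x_0\}$ be the second-order cone. For a real $n\times n$ matrix $M$ and $q\in R^n$, the problem SOLCP$(M,q)$ asks for an $x$ with
$$x\in\Lambda^n_+,\qquad Mx+q\in\Lambda^n_+,\qquad \langle x,Mx+q\rangle=0 .$$
The matrix $M$ has the $\mathbf Q$-property if the problem is solvable for every $q$. It has the $\mathbf R_0$-property if $x=0$ is the only solution for $q=0$. We use the same terms over any self-dual closed convex cone $K$, and write $\Pi(K)$ for the set of linear maps that send $K$ into itself.

By a theorem of Murty [13], the two properties coincide on $\Pi(R^n_+)$. On the orthant they also coincide for symmetric copositive matrices [5], but not for all copositive matrices [12]. Malik and Mohan [11] proved the equivalence for the quadratic representations $P_a\in\Pi(\Lambda^n_+)$ and their direct sums. They left open the case of a general $M\in\Pi(\Lambda^n_+)$, $n\geqslant3$.

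Later work has treated further special classes. Gowda and Sznajder [6] obtained the equivalence for quadratic representations on any Euclidean Jordan algebra, and for algebra automorphisms of the algebra of $\Lambda^n_+$. Pratihar, Gowda and Sivakumar [15] determined the rank-one transformations with the $\mathbf Q$-property. Gowda and Tao [7] showed that the $\mathbf Q$ and $\mathbf P$ properties agree for $\mathbf Z$-transformations on $\Lambda^n_+$. Two stronger requirements have also been studied: unique solvability for all $q$ by Yang and Yuan [18], and nonempty bounded solution sets by López, López and Ramírez [10].

Here we characterize the $\mathbf Q$-property on all of $\Pi(\Lambda^n_+)$, and on a considerably larger class. Let $n\geqslant3$, and suppose only that $\langle x,Mx\rangle\geqslant0$ for $x\in\operatorname{bd}\Lambda^n_+$. Put $J=\operatorname{diag}(1,-1,\ldots,-1)$ and $A=JM$, and let $\rho$ be the largest real eigenvalue of $A$. Theorem 1 says that $M$ has the $\mathbf Q$-property if and only if both of the following hold:

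- $\rho>0$, and no eigenvector for $\rho$ lies on the boundary of the cone.
- If a boundary vector $p$ is an eigenvector with eigenvalue $\lambda\geqslant0$, then either $A$ has an eigenvalue in $(\lambda,\rho)$, or $p\in\operatorname{ran}(A-\lambda I)^2$ and $A$ has no Jordan block of size one at $\lambda$.

Both alternatives in the second condition occur within $\Pi(\Lambda^n_+)$ for suitable $n$. So the equivalence asked about in [11] has exceptions, and the theorem identifies all of them.

The theorem also leads to a form of Murty's theorem that does hold for second-order cones. If $K$ is a product of such cones and $M\in\Pi(K)$, then $M$ has the $\mathbf R_0$-property if and only if $M$ and $M^{\mathrm T}$ both have the $\mathbf Q$-property. This contains Murty's theorem and Theorems 7 and 8 of [11], and it characterizes these products among symmetric cones (Theorem 2). Finally, our criterion for one cone can be tested in polynomial time, while the corresponding problem for cone-preserving matrices on products is coNP-hard (Theorem 3).

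Section 2 collects the facts we need about the cone and the matrix $JM$. Section 3 contains the main results and ends with an open problem.

## 2. Second-order cone and boundary copositive matrices

Until products of cones are introduced, we assume $n\geqslant3$ and write $\Lambda=\Lambda^n_+$. Let $[x,y]=x^{\mathrm T}Jy$. Then $J\Lambda=\Lambda$, and a point $x\in\Lambda$ is on the boundary exactly when $[x,x]=0$. For nonzero $x,y\in\Lambda$, the Cauchy–Schwarz inequality gives
$$[x,y]\geqslant0,\quad\text{with equality if and only if $x$ and $y$ lie on the same boundary ray.}\tag{1}$$
Since $\Lambda$ contains no line, every line that meets $\Lambda$ also meets $\operatorname{bd}\Lambda$.

**Definition 1.** A matrix $M$ is *copositive* on a cone $K$ if $\langle x,Mx\rangle\geqslant0$ for all $x\in K$. It is *strictly copositive* if the inequality is strict for $x\neq0$. We call $M$ *boundary copositive* if $\langle x,Mx\rangle\geqslant0$ for all $x\in\operatorname{bd}\Lambda$.

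We use the following case of Karamardian's theorem.

**Proposition 1** [8]. *A matrix that is copositive on a self-dual closed convex cone and has the $\mathbf R_0$-property has the $\mathbf Q$-property.*

If $K$ is self-dual and $M\in\Pi(K)$, then $M^{\mathrm T}\in\Pi(K)$ and $M$ is copositive. For such $M$, the $\mathbf R_0$-property is the same as strict copositivity. It therefore implies that both $M$ and $M^{\mathrm T}$ have the $\mathbf Q$-property.

Throughout, we put
$$A=JM,\qquad A^\sharp=JM^{\mathrm T}=JA^{\mathrm T}J .$$
These matrices have the same eigenvalues, and
$$[Ax,y]=[x,A^\sharp y],\qquad [x,Ax]=\langle x,Mx\rangle .$$
As in [18], we study the complementarity problem through a matrix pencil.

**Definition 2.** A vector $q$ is *attainable* if $q\in\Lambda$, or if there are $r\geqslant0$ and $x\in\Lambda$ with
$$(rI-A)x=q,\qquad r[x,x]=0 .\tag{2}$$

**Observation 1.** *$M$ has the $\mathbf Q$-property if and only if every vector is attainable.*

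**Proof.** A vector $x$ solves SOLCP$(M,Jq)$ exactly when $x$ and $y=Ax+q$ lie in $\Lambda$ and $[x,y]=0$. For $x=0$ this says that $q\in\Lambda$. For nonzero $x\in\Lambda$ it says, by (1), that $y=rx$ with $r\geqslant0$ and $r[x,x]=0$. $\square$

A matrix $B$ is *cross-positive* on $\Lambda$ if $\langle y,Bx\rangle\geqslant0$ whenever $x,y\in\Lambda$ and $\langle x,y\rangle=0$. Schneider and Vidyasagar proved a Perron–Frobenius theorem for these matrices.

**Proposition 2** [16]. *If $B$ is cross-positive on $\Lambda$, then the largest real part of an eigenvalue of $B$ is itself an eigenvalue, and it has an eigenvector in $\Lambda$.*

By (1), $M$ is boundary copositive if and only if $A$ is cross-positive. This connection is known; see [14,17]. In that case $A^\sharp$ is cross-positive too. Thus, for boundary copositive $M$, the matrix $A$ has a largest real eigenvalue $\rho$, and we can fix nonzero vectors $z,w\in\Lambda$ with
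$$Az=\rho z,\qquad A^\sharp w=\rho w .$$
A *boundary eigenvector* will mean an eigenvector that lies in $\operatorname{bd}\Lambda$.

We next choose coordinates adapted to a nonzero $p\in\operatorname{bd}\Lambda$. Take $p'\in\operatorname{bd}\Lambda$ with $[p,p']=1$, and let $U=\{u:[u,p]=[u,p']=0\}$. This space has dimension $n-2\geqslant1$. On it, $u\cdot v=-[u,v]$ is an inner product, with norm $|u|$. Write $(t,u,h)$ for $x=tp'+u+hp$. Then $t=[x,p]$, and
$$[(t,u,h),(\tilde t,\tilde u,\tilde h)]=t\tilde h+h\tilde t-u\cdot\tilde u,\qquad \Lambda=\{(t,u,h):t,h\geqslant0,\ 2th\geqslant|u|^2\}.$$
In examples we use the choice
$$t=(x_0-x_1)/\sqrt2,\qquad u=(x_2,\ldots,x_{n-1}),\qquad h=(x_0+x_1)/\sqrt2 .\tag{3}$$

**Proposition 3.** *Let $M$ be boundary copositive, and let $p$ be a boundary eigenvector of $A$ with eigenvalue $\lambda$. Then $A^\sharp p=\mu p$ for some real $\mu$, and*
$$A(t,u,h)=(\mu t,\ Cu+td,\ \lambda h+b\cdot u+ct),\tag{4}$$
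*where $C$ is a linear map of $U$, $b,d\in U$ and $c\geqslant0$. If $d\in\operatorname{ran}(\mu I-C)$, then $p'$ can be chosen so that $d=0$.*

**Proof.** For $u\in U$, the curve $x_s=(s^2|u|^2/2,\,su,\,1)$ lies in $\operatorname{bd}\Lambda$ and passes through $p$ at $s=0$. The function $[x_s,Ax_s]$ is nonnegative and vanishes at $s=0$. Its derivative there, which is $[u,Ap]+[p,Au]=[p,Au]$, is therefore zero.

So the hyperplane $t=0$ is invariant under $A$, which gives (4). Also $c=[p',Ap']\geqslant0$. The identity $[Ax,p]=\mu[x,p]$ gives $A^\sharp p=\mu p$.

If $d=(\mu I-C)u_0$, the boundary vector $p''=(1,u_0,|u_0|^2/2)$ satisfies $[p,p'']=1$ and $Ap''-\mu p''\in Rp$. Replacing $p'$ by $p''$ makes $d=0$. $\square$

## 3. Characterization of the Q-property

In Lemmas 1–4, $M$ is boundary copositive.

**Lemma 1.** *Suppose that $M$ has the $\mathbf Q$-property. Then $\rho>0$. Moreover, for every boundary eigenvector of $A$, the numbers in Proposition 3 satisfy $\lambda<\mu$.*

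**Proof.** Suppose that $\rho\leqslant0$, and take $q$ with $[q,w]<0$. For $x\in\Lambda$ we have $[Ax+q,w]=\rho[x,w]+[q,w]<0$, so $Ax+q\notin\Lambda$. Hence SOLCP$(M,Jq)$ has no solution.

Now suppose that $\lambda\geqslant\mu$. Consider $q=(0,v,\nu)$ with $v\neq0$, so that $q\notin\Lambda$. Let $x=(t,u,h)\in\Lambda$ satisfy (2). If $t=0$, then $u=0$ and hence $v=0$. So $t>0$, and the first coordinate of (2) gives $r=\mu$. The other coordinates give
$$(\mu I-C)u-td=v,\qquad \nu=(\mu-\lambda)h-b\cdot u-ct\leqslant-b\cdot u .$$
We choose $q$ so that these relations cannot hold.

*Case 1:* $d\notin\operatorname{ran}(\mu I-C)$. Take $v=d$. The first relation becomes $(\mu I-C)u=(1+t)d$, which is impossible.

*Case 2:* $d\in\operatorname{ran}(\mu I-C)$. Choose the coordinates so that $d=0$. If $\mu I-C$ is singular, take $v$ outside its range. Otherwise take any $v\neq0$ and any $\nu>-b\cdot(\mu I-C)^{-1}v$.

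In each case $q$ is not attainable, a contradiction. $\square$

Since $\mu\leqslant\rho$, Lemma 1 shows that the following condition is necessary for the $\mathbf Q$-property:

**(a)** $\rho>0$, and $A$ has no boundary eigenvector with eigenvalue $\rho$.

**Lemma 2.** *Assume* (a).

(i) *We have $z\in\operatorname{int}\Lambda$ and $\operatorname{ran}(\rho I-A)=\{x:[x,w]=0\}$. For every $q$,*
$$\lim_{r\to\rho}\,(r-\rho)(rI-A)^{-1}q=\frac{[q,w]}{[z,w]}\,z .\tag{5}$$

(ii) *If $p\in\Lambda$ is an eigenvector of $A$ with eigenvalue $\lambda\neq\rho$, then $p$ lies on the boundary and is a positive multiple of $w$. In* (4) *we then have $\mu=\rho$, and we may take $d=0$.*

**Proof.** (i) By (a), $z$ is an interior point, so $[z,w]>0$. If $z'$ were an eigenvector for $\rho$ independent of $z$, the line $z+Rz'$ would contain a boundary eigenvector for $\rho$. Hence $\ker(\rho I-A)=Rz$, and the range of $\rho I-A$ is the hyperplane $[x,w]=0$. This hyperplane is invariant under $A$ and does not contain $z$, so $\rho I-A$ is invertible on it. Decomposing $q$ along $z$ and the hyperplane gives (5).

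(ii) From $\lambda[p,w]=[Ap,w]=\rho[p,w]$ we get $[p,w]=0$. By (1), $p$ and $w$ lie on the same boundary ray, and so $\mu=\rho$. Since $[z,p]>0$, we can scale $z$ to have the form $(1,u_0,h_0)$. Then $Az=\rho z$ gives $d=(\rho I-C)u_0$, and Proposition 3 applies. $\square$

**Lemma 3.** *Assume* (a), *and suppose that $q$ is not attainable. Then $[q,w]<0$, and $A$ has a boundary eigenvector with eigenvalue $\lambda\in[0,\rho)$. Furthermore, $A$ has no eigenvalue in $(\lambda,\rho)$, and $(rI-A)^{-1}q\in\operatorname{int}\Lambda$ for $\lambda<r<\rho$.*

**Proof.** We first note the following.

$(*)$ If $r\geqslant0$, $x\in\Lambda$ and $(rI-A)x=q$, then $r>0$, $x\in\operatorname{int}\Lambda$, and $r$ is not an eigenvalue of $A$.

The first two conclusions hold because $q$ is not attainable. If $r$ were an eigenvalue, we could move $x$ along an eigenvector to the boundary without changing $(rI-A)x$, and $q$ would be attainable.

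Write $x(r)=(rI-A)^{-1}q$. By $(*)$, this curve does not meet $\operatorname{bd}\Lambda$ at any $r\geqslant0$ where it is defined.

If $[q,w]=0$, then $(\rho I-A)x=q$ has a solution. Adding a large multiple of $z$ puts the solution in $\Lambda$, contrary to $(*)$.

If $[q,w]>0$, then (5) gives $x(r)\in\operatorname{int}\Lambda$ for $r$ slightly larger than $\rho$. By continuity this holds for all $r>\rho$. But then $q=\lim_{r\to\infty}rx(r)\in\Lambda$, a contradiction.

Hence $[q,w]<0$. Let $\lambda$ be the largest eigenvalue of $A$ in $[0,\rho)$, or $0$ if there is none. By (5) and continuity, $x(r)\in\operatorname{int}\Lambda$ throughout $(\lambda,\rho)$. A finite limit point of $x(r)$ as $r\downarrow\lambda$ would violate $(*)$ at $r=\lambda$. So $\|x(r)\|\to\infty$. Any limit point $p$ of $x(r)/\|x(r)\|$ is then a unit vector of $\Lambda$ with $Ap=\lambda p$. By Lemma 2(ii), it lies on the boundary. $\square$

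**Lemma 4.** *Assume* (a). *Let $p$ be a boundary eigenvector of $A$ with eigenvalue $\lambda$, take $d=0$ in* (4), *and put $N=A-\lambda I$. The following are equivalent:*

(i) *$\ker N\subseteq\operatorname{ran}N$ and $p\in\operatorname{ran}N^2$.*

(ii) *$\ker(C-\lambda I)\subseteq\operatorname{ran}(C-\lambda I)$, and $b$ is not orthogonal to $\ker(C-\lambda I)$.*

**Proof.** We have $\lambda<\rho$ and
$$N(t,u,h)=\big((\rho-\lambda)t,\ (C-\lambda I)u,\ b\cdot u+ct\big).$$
So $p\in\operatorname{ran}N$ exactly when $b$ is not orthogonal to $\ker(C-\lambda I)$. Both (i) and (ii) imply this, and we may assume it. Then
$$N^{-1}(Rp)=\ker(C-\lambda I)\oplus Rp,\qquad \operatorname{ran}N\cap\{t=0\}=\operatorname{ran}(C-\lambda I)\oplus Rp .$$
Thus (ii) is equivalent to $N^{-1}(Rp)\subseteq\operatorname{ran}N$.

For any $y$ with $Ny=p$ we have $N^{-1}(Rp)=\ker N+Ry$. If this space lies in $\operatorname{ran}N$, then (i) holds. Conversely, under (i) we can choose $y\in\operatorname{ran}N$, and the inclusion follows. $\square$

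**Theorem 1.** *Let $n\geqslant3$, and let $M$ satisfy $\langle x,Mx\rangle\geqslant0$ for all $x\in\operatorname{bd}\Lambda^n_+$. Let $A=JM$, and let $\rho$ be the largest real eigenvalue of $A$. Then $M$ has the $\mathbf Q$-property if and only if the following two conditions hold.*

(a) *$\rho>0$, and $A$ has no boundary eigenvector with eigenvalue $\rho$.*

(b) *If $p$ is a boundary eigenvector of $A$ with eigenvalue $\lambda\geqslant0$, then at least one of the following holds:*

- (b1) *$A$ has a real eigenvalue in the open interval $(\lambda,\rho)$;*
- (b2) *$\ker(A-\lambda I)\subseteq\operatorname{ran}(A-\lambda I)$ and $p\in\operatorname{ran}(A-\lambda I)^2$.*

**Proof.** Condition (a) is necessary by Lemma 1, so we assume it throughout. Given a boundary eigenvector $p$ with eigenvalue $\lambda$, we use (4) with $\mu=\rho$ and $d=0$. For $q=(-1,v,\nu)$, the equation $(rI-A)x=q$ then reads
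$$(\rho-r)t=1,\qquad (rI-C)u=v,\qquad (r-\lambda)h=\nu+b\cdot u+ct .\tag{6}$$
Every eigenvalue of $C$ is an eigenvalue of $A$.

*Sufficiency.* Suppose that (b) holds and that some $q$ is not attainable. Take $p$ and $\lambda$ from Lemma 3. For them (b1) fails, so (b2) holds, and with it Lemma 4(ii). Since $p$ is a positive multiple of $w$, we have $[q,p]<0$. After a positive scaling, $q=(-1,v,\nu)$.

For $\lambda<r<\rho$, the solution $(t(r),u(r),h(r))$ of (6) is a rational function of $r$, and it lies in $\Lambda$ by Lemma 3. The function $t(r)$ is bounded near $\lambda$. Suppose that $u(r)$ has a pole of order $k\geqslant1$ at $\lambda$. The last equation in (6) gives $h(r)=O((r-\lambda)^{-k-1})$. The inequality $|u(r)|^2\leqslant2t(r)h(r)$ then forces $2k\leqslant k+1$, so $k=1$. In all cases, therefore,
$$u(r)=\frac{u_{-1}}{r-\lambda}+u_0+O(r-\lambda).$$
Comparing coefficients in $(rI-C)u(r)=v$, we obtain
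$$(\lambda I-C)u_{-1}=0,\qquad v=u_{-1}+(\lambda I-C)u_0 .$$
By Lemma 4(ii), it follows that $v\in\operatorname{ran}(\lambda I-C)$.

Now put $r=\lambda$ and $t=1/(\rho-\lambda)$, and choose $u$ with $(\lambda I-C)u=v$. Since $b$ is not orthogonal to $\ker(\lambda I-C)$, we can add a kernel vector to $u$ so that $\nu+b\cdot u+ct=0$. With $h=|u|^2/(2t)$ we get a solution of (6) on $\operatorname{bd}\Lambda$. So $q$ is attainable, a contradiction.

*Necessity.* Suppose that (b1) and (b2) both fail for some $p$ and $\lambda\geqslant0$. We construct a vector $q=(-1,v,\nu)$ that is not attainable. No vector of this form lies in $\Lambda$.

If $r\geqslant0$ and $x\in\Lambda$ satisfy (2), then $t>0$ and $r<\rho$ by (6). Moreover,
$$(r-\lambda)h\leqslant(r-\lambda)\frac{|u|^2}{2t}.$$
Indeed, for $r>0$ equality holds because $[x,x]=0$. For $r=0$ the inequality follows from $\lambda\geqslant0$ and $x\in\Lambda$. Since $c\geqslant0$, (6) now yields
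$$\nu\leqslant g(r,u):=\tfrac12(r-\lambda)(\rho-r)|u|^2-b\cdot u .$$
It is enough to find $v$ for which $g$ is bounded above on
$$S_v=\{(r,u):0\leqslant r<\rho,\ (rI-C)u=v\},$$
because $q$ is then not attainable for large $\nu$.

The map $C$ has no eigenvalue in $(\lambda,\rho)$. At each of its finitely many eigenvalues $r\in[0,\lambda)$, the function $g(r,\cdot)$ is a strictly concave quadratic and so is bounded above. It remains to consider $r=\lambda$ and those $r\neq\lambda$ for which $rI-C$ is invertible.

*Case 1:* $b$ is orthogonal to $\ker(C-\lambda I)$. This includes the case of a zero kernel. Take $v=0$. If $r=\lambda$, then $u$ lies in the kernel and $g=0$. If $rI-C$ is invertible, then $u=0$ and again $g=0$.

*Case 2:* $b$ is not orthogonal to $\ker(C-\lambda I)$. By Lemma 4, this kernel is not contained in $\operatorname{ran}(C-\lambda I)$. A vector space is not the union of two proper subspaces, so there is a $v$ with
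$$Cv=\lambda v,\qquad v\notin\operatorname{ran}(C-\lambda I),\qquad b\cdot v\neq0 .$$
Multiplying $v$ by a suitable nonzero real number, we arrange that $b\cdot v=\frac12(\rho-\lambda)|v|^2$. The value $r=\lambda$ does not occur in $S_v$. If $rI-C$ is invertible, then $u=v/(r-\lambda)$ and
$$g(r,u)=\frac{(\rho-r)-(\rho-\lambda)}{2(r-\lambda)}\,|v|^2=-\tfrac12|v|^2 .$$

In both cases $g$ is bounded above on $S_v$. $\square$

**Remark 1.** Assume (a). By Lemma 2, the boundary eigenvectors of $A$ lie on a single ray, if there are any. So (b) has to be checked for at most one vector.

A nonzero solution of SOLCP$(M,0)$ is an eigenvector $x\in\Lambda$ whose eigenvalue $r\geqslant0$ satisfies $r[x,x]=0$. An interior eigenvector has eigenvalue $\rho>0$, so $x$ must be on the boundary. Thus $M$ has the $\mathbf R_0$-property exactly when (b) is vacuous. The boundary copositive matrices with $\mathbf Q$ but not $\mathbf R_0$ are therefore precisely those for which (a) holds, a vector $p$ as in (b) exists, and (b1) or (b2) holds.

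Both alternatives occur for cone-preserving matrices. In the next two examples we use the coordinates (3). Note that $M\in\Pi(\Lambda)$ if and only if $A\in\Pi(\Lambda)$.

**Example 1.** For $n=3$ and $|\gamma|\leqslant2$, let
$$M=\begin{pmatrix}3&-2&0\\1&-2&0\\0&0&-\gamma\end{pmatrix},\qquad\text{so that}\qquad A(t,u,h)=(4t,\ \gamma u,\ h+t).$$
On $\Lambda$ we have $8t(h+t)\geqslant4u^2\geqslant\gamma^2u^2$, so $M\in\Pi(\Lambda)$. The eigenvalue $\rho=4$ is simple, with interior eigenvector $(t,u,h)=(3,0,1)$. The boundary vector $(0,0,1)$ is an eigenvector with $\lambda=1$, so $M$ never has the $\mathbf R_0$-property. Since $b=0$, condition (b2) fails. Hence $M$ has the $\mathbf Q$-property if and only if $\gamma>1$.

**Example 2.** For $n=4$ and $0\leqslant\theta\leqslant1$, let
$$A(t,u_1,u_2,h)=(6t,\ u_1+\theta u_2,\ u_2,\ h+u_1+t).$$
On $\Lambda$ we have
$$12t(h+u_1+t)\geqslant6(|u|^2+2tu_1+2t^2)\geqslant3|u|^2\geqslant|Cu|^2,$$
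so $M=JA\in\Pi(\Lambda)$. The eigenvalues of $A$ are $6,1,1,1$ for every $\theta$. The eigenvector $(5,0,0,1)$ for $\rho=6$ is interior, and $(0,0,0,1)$ is a boundary eigenvector with $\lambda=1$. Here (b1) fails, and by Lemma 4, (b2) holds exactly when $\theta>0$. So $M$ has the $\mathbf Q$-property if and only if $\theta>0$. Thus the Jordan structure cannot be omitted from the criterion.

**Corollary 1.** *For a rational boundary copositive matrix $M$ of order $n\geqslant3$, the $\mathbf Q$-property can be decided in time polynomial in the bit size of $M$.*

**Proof.** Factor the characteristic polynomial of $A$ and isolate its largest real root $\rho$. The field $F=\mathbb Q(\rho)$ has degree at most $n$. Condition (a) holds exactly when $\rho>0$ and $\ker(\rho I-A)$ is spanned by a single vector $z$ with $[z,z]>0$.

If (a) holds, compute a generator $w\in F^n$ of $\ker(\rho I-A^\sharp)$. By Lemma 2, condition (b) is vacuous unless $[w,w]=0$ and $Aw=\lambda w$ with $\lambda\geqslant0$. In that case $\lambda\in F$. Then (b1) is a comparison of real algebraic numbers, and (b2) is decided by rank computations over $F$.

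Linear algebra over $F$ reduces to rational linear algebra of polynomial size. Factorization, root isolation and sign determination also take polynomial time [1,9]. $\square$

**Corollary 2.** *Let $M$ be boundary copositive, $n\geqslant3$. Then $M$ and $M^{\mathrm T}$ both have the $\mathbf Q$-property if and only if $\rho>0$ and $A$ has no boundary eigenvector. In that case $M$ has the $\mathbf R_0$-property.*

**Proof.** By Proposition 3, applied to $M$ and to $M^{\mathrm T}$, the matrices $A$ and $A^\sharp$ have the same boundary eigenvectors. If there are none and $\rho>0$, then Theorem 1 gives the $\mathbf Q$-property for $M$ and $M^{\mathrm T}$, and Remark 1 gives the $\mathbf R_0$-property.

Conversely, suppose that both matrices have the $\mathbf Q$-property. Then $\rho>0$. For a boundary eigenvector, Lemma 1 would give $\lambda<\mu$ when applied to $M$, and $\mu<\lambda$ when applied to $M^{\mathrm T}$. So there is none. $\square$

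A quadratic representation is symmetric and lies in $\Pi(\Lambda)$. Hence Theorem 7 of [11] follows from Corollary 2 and Proposition 1.

We now pass to products of second-order cones, with the half-line allowed as a factor. Every Euclidean Jordan algebra is an orthogonal direct sum of simple ideals. The cone of squares of a simple algebra of rank one is a half-line, and in rank two it is isometric to some $\Lambda^n_+$ with $n\geqslant3$; see [3]. So products of second-order cones correspond to the algebras whose simple ideals all have rank at most two. The next lemma shows what changes in higher rank. Its proof uses the normal map and the Brouwer degree, for which we refer to [2].

**Lemma 5.** *Let $V$ be a simple Euclidean Jordan algebra of rank $\ell\geqslant3$, with cone of squares $K$. There is an $L\in\Pi(K)$ without the $\mathbf R_0$-property such that $L$ and $L^{\mathrm T}$ both have the $\mathbf Q$-property.*

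**Proof.** After a rescaling, the inner product is the trace form. Fix a Jordan frame $f_1,\ldots,f_\ell$ with Peirce spaces $V_{ij}$, and unit vectors $v_2\in V_{12}$ and $v_3\in V_{13}$. Put
$$p=f_1,\qquad f=f_2+\cdots+f_\ell,\qquad a=4f-3f_2,\qquad a'=4f-3f_3,$$
and write $x_j=\langle x,f_j\rangle$. Define
$$Lx=\langle a',x\rangle p+\langle p,x\rangle a-2\langle v_2,x\rangle v_2-2\langle v_3,x\rangle v_3+\langle f,x\rangle f .$$

For $j=2,3$ we have $v_j^2=(f_1+f_j)/2$; see [3, Chapter IV]. For real $\alpha,\beta$, the element $y=\alpha^2f_1+\beta^2f_j+\sqrt2\alpha\beta v_j$ therefore satisfies $y^2=(\alpha^2+\beta^2)y$, and so lies in $K$. Pairing these elements with $x\in K$ gives $\langle v_j,x\rangle^2\leqslant2x_1x_j$. Since $a_ja'_j=4$ for $j=2,3$, all $x,y\in K$ satisfy
$$a'_jx_jy_1+a_jx_1y_j\geqslant4\sqrt{x_1x_jy_1y_j}\geqslant2\langle v_j,x\rangle\langle v_j,y\rangle .$$
Consequently
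$$\langle y,Lx\rangle\geqslant\langle f,x\rangle\langle f,y\rangle\geqslant0\qquad(x,y\in K).\tag{7}$$
So $L\in\Pi(K)$. As $Lp=a$, the zeros of $\langle x,Lx\rangle$ in $K$ form exactly the ray through $p$. In particular $L$ does not have the $\mathbf R_0$-property. The map $L^{\mathrm T}$ arises from the same construction with the indices $2$ and $3$ exchanged. It thus suffices to prove that $L$ has the $\mathbf Q$-property.

Suppose that the problem with data $(L,q)$ has no solution. For $\zeta\in V$ let $|\zeta|=\sqrt{\zeta^2}$ and $\zeta^\pm=(|\zeta|\pm\zeta)/2$. Set
$$G(\zeta)=L\zeta^+-\zeta^-,\qquad F_\varepsilon(\zeta)=G(\zeta)+\varepsilon\langle p,\zeta^+\rangle p+q .$$
A zero $\zeta$ of $F_0$ would give the solution $\zeta^+$, so $F_0$ has no zero.

For $\varepsilon>0$, the map $L+\varepsilon\langle p,\cdot\rangle p$ is strictly copositive by (7). Taking the inner product with $\zeta^+$ shows that the zeros of $\theta F_\varepsilon(\zeta)+(1-\theta)\zeta$ are bounded uniformly in $\theta\in[0,1]$. Hence $F_\varepsilon$ has degree $1$ on large balls. We reach a contradiction by showing that, for small $\varepsilon$, its Jacobian determinant is negative at every zero.

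Let $\varepsilon_k\downarrow0$ and $F_{\varepsilon_k}(\zeta_k)=0$. Then $\|\zeta_k\|\to\infty$, since $F_0$ has no zero. Every limit point $\xi$ of $\zeta_k/\|\zeta_k\|$ satisfies $L\xi^+=\xi^-$. So $\xi^+$ lies on the ray through $p$, and $\xi$ is a positive multiple of $\zeta_*=p-a$. Let $H$ be the orthogonal complement of $p$, and let $\pi$ be the orthogonal projection onto $H$. For small $\varepsilon$, every zero of $F_\varepsilon$ thus has the form
$$\zeta=(\zeta_*+\eta)/s,\qquad s>0,\quad\eta\in H,$$
where $s$ and $\eta$ tend to zero uniformly as $\varepsilon\downarrow0$.

The square root is real analytic on $\operatorname{int}K$, by the inverse function theorem. Since $\zeta_*$ is invertible, $\zeta^+$ and $G$ are real analytic near $\zeta_*$. Differentiate $|\zeta|^2=\zeta^2$ at $\zeta_*$, where $|\zeta_*|=p+a$. This shows that the derivative of $\zeta\mapsto\zeta^+$ is multiplication by $1/(1+a_j)$ on $V_{1j}$ for $j\geqslant2$, and is zero on $V_{ij}$ for $i,j\geqslant2$. Therefore
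$$G'(\zeta_*)=\frac{L+a_jI}{1+a_j}\ \text{ on }V_{1j}\ (j\geqslant2),\qquad G'(\zeta_*)=I\ \text{ on }V_{ij}\ (i,j\geqslant2).$$
On $H$ this map has the simple eigenvalue $-1/2$, with eigenvector $v_2$, and all its other eigenvalues are positive. Since $G'$ is homogeneous of degree zero, we have
$$\det\big(\pi G'(\zeta)|_H\big)<0\tag{8}$$
at every zero of $F_\varepsilon$ when $\varepsilon$ is small.

The equation $\pi F_\varepsilon(\zeta)=0$ does not involve $\varepsilon$. It reads $\pi G(\zeta_*+\eta)+s\pi q=0$. By the implicit function theorem, its solutions near $(s,\eta)=(0,0)$ form an analytic curve $\eta(s)$ with $\eta(0)=0$. Along $\zeta(s)=(\zeta_*+\eta(s))/s$ we have
$$\langle p,F_\varepsilon(\zeta(s))\rangle=\langle p,\zeta(s)^+\rangle\big(\varepsilon-E(s)\big),\qquad E(s)=-\frac{\langle p,\,G(\zeta_*+\eta(s))+sq\rangle}{\langle p,(\zeta_*+\eta(s))^+\rangle}.$$
The function $E$ is analytic at $0$, with $E(0)=0$. Since every $F_\varepsilon$ with $\varepsilon>0$ has a zero, $E$ takes positive values at arbitrarily small $s>0$. Its first nonzero Taylor coefficient is therefore positive, and $E'(s)>0$ for small $s>0$.

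Parametrize the curve by the coordinate $\langle p,\zeta\rangle=1/s$. At a zero of $F_\varepsilon$, the derivative of $\langle p,F_\varepsilon\rangle$ along the curve is $\langle p,\zeta^+\rangle s^2E'(s)>0$. This derivative is the Schur complement of the block $\pi G'(\zeta)|_H$ in $F_\varepsilon'(\zeta)$. By (8), $\det F'_\varepsilon(\zeta)<0$ at every zero, so the degree cannot be $1$. $\square$

**Theorem 2.** *For the cone of squares $K$ of a Euclidean Jordan algebra, the following are equivalent:*

(i) *$K$ is a product of second-order cones, half-lines being allowed as factors.*

(ii) *Every $M\in\Pi(K)$ has the $\mathbf R_0$-property if and only if $M$ and $M^{\mathrm T}$ both have the $\mathbf Q$-property.*

**Proof.** Assume (i), and write $K=K_1\times\cdots\times K_m$, where each $K_i$ is a half-line or a cone $\Lambda^{n_i}_+$ with $n_i\geqslant3$. Let $M=(M_{ij})\in\Pi(K)$, so that $M_{ij}K_j\subseteq K_i$. The "only if" part of (ii) was noted after Proposition 1.

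Suppose that $M$ and $M^{\mathrm T}$ have the $\mathbf Q$-property. We pass to the diagonal blocks by the argument familiar from the orthant [13]. Given $q_i$, choose $q_j\in\operatorname{int}K_j$ for all $j\neq i$, and let $x$ solve the problem with data $(M,q)$. For $j\neq i$ we have $(Mx+q)_j\in\operatorname{int}K_j$, so $x_j=0$. Hence $x_i$ solves the problem with data $(M_{ii},q_i)$.

Thus $M_{ii}$, and likewise $M_{ii}^{\mathrm T}$, has the $\mathbf Q$-property. It follows that $M_{ii}$ is strictly copositive. This is clear for a half-line, and otherwise it follows from Corollary 2. Therefore
$$\langle x,Mx\rangle\geqslant\sum_i\langle x_i,M_{ii}x_i\rangle>0\qquad(0\neq x\in K),$$
and $M$ has the $\mathbf R_0$-property.

If (i) fails, some simple ideal has rank at least three. Take the map of Lemma 5 on that ideal and the identity on the others. Their direct sum violates (ii). $\square$

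In Theorem 2 the joint $\mathbf Q$-property of $M$ and $M^{\mathrm T}$ is decided by the diagonal blocks. The $\mathbf Q$-property of $M$ alone is not.

**Theorem 3.** *Let $K=(\Lambda^3_+)^m$, with $m$ part of the input. It is coNP-hard to decide whether a rational matrix $M\in\Pi(K)$ has the $\mathbf Q$-property. This remains so when every diagonal block of $M$ is the matrix of Example 1 with $\gamma=2$.*

**Proof.** Take a simple graph on $\{1,\ldots,m\}$, with adjacency written $i\sim j$, and an integer $k\geqslant2$. Deciding whether the graph has an independent set of size $k$ is NP-complete [4]. Put $\kappa=1/(k-1)$. Using the coordinates (3) in each factor, define
$$(Ax)_i=\Big(4t_i+\sum_{j\sim i}h_j,\ \ 2u_i,\ \ h_i+t_i+\kappa\sum_{j\neq i}h_j\Big).$$
Let $\mathcal J=\operatorname{diag}(J,\ldots,J)$ and $M=\mathcal JA$. Then $M\in\Pi(K)$, and $M$ has the stated diagonal blocks. It is rational in the standard coordinates, because $A$ does not mix the $u_i$ with the other variables. The problem with data $(M,\mathcal Jq)$ asks for
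$$x\in K,\qquad y=Ax+q\in K,\qquad [x_i,y_i]=0\quad\text{for all }i .\tag{9}$$
We show that $M$ has the $\mathbf Q$-property if and only if there is no independent set of size $k$.

*Case 1: there is an independent set $S$ with $|S|=k$.* Take $q_i=(-1,0,1)$ for $i\in S$, and $q_i\in\operatorname{int}\Lambda^3_+$ for $i\notin S$. Suppose that $x$ solves (9). Then $x_i=0$ for $i\notin S$. For $i\in S$ we have $4t_i\geqslant1$, so $x_i\neq0$. By (1), $y_i=r_ix_i$ with $r_i\geqslant0$ and $r_i[x_i,x_i]=0$. Thus
$$(r_i-2)u_i=0,\qquad (r_i-1)h_i=1+t_i+\kappa\sum_{j\in S\setminus\{i\}}h_j .$$
The second equation gives $h_i>0$ and $r_i>1$. Hence $u_i^2=2t_ih_i>0$, and the first equation gives $r_i=2$. Summing the second equation over $S$, we get
$$\sum_{i\in S}h_i>\kappa(k-1)\sum_{i\in S}h_i=\sum_{i\in S}h_i ,$$
which is absurd. So $M$ does not have the $\mathbf Q$-property.

*Case 2: there is no independent set of size $k$.* Let $A'=A-2I$. Then
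$$\langle x,\mathcal JA'x\rangle=\sum_i\Big(t_i^2+t_ih_i+\kappa t_i\sum_{j\neq i}h_j+h_i\sum_{j\sim i}h_j\Big),$$
so $\mathcal JA'$ is copositive on $K$.

Suppose that $x\neq0$ solves the homogeneous problem for $\mathcal JA'$. Then all $t_i$ and $u_i$ vanish, and $S=\{i:h_i>0\}$ is a nonempty independent set. The condition $A'x\in K$ gives $h_i\leqslant\kappa\sum_{j\neq i}h_j$. Summing over $S$ yields $1\leqslant\kappa(|S|-1)$, that is, $|S|\geqslant k$. This is impossible. So $\mathcal JA'$ has the $\mathbf R_0$-property, and by Proposition 1 it has the $\mathbf Q$-property.

Given $q$, choose $x\in K$ with $y'=A'x+q\in K$ and $[x_i,y'_i]=0$ for all $i$. Whenever $x_i$ is an interior point, $y'_i=0$, and we replace $u_i$ by $\sqrt{2t_ih_i}$. This leaves $y'$ unchanged, because $A'x$ does not depend on the $u_i$. Now every $x_i$ is on the boundary, and still $[x_i,y'_i]=0$. Hence $x$ and $y=y'+2x$ satisfy (9). $\square$

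### An open problem

The reduction in Theorem 3 uses an unbounded number of factors, whereas Corollary 1 concerns a single cone. We do not know whether the $\mathbf Q$-property of a rational $M\in\Pi(K)$ can be decided in polynomial time when $K$ is a product of a fixed number of second-order cones of arbitrary dimensions. The first case to settle is that of two factors.
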